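# Graph Decompositions and Likelihood in Label Ranking

Claude

*Autonomous unpublished manuscript*

## Abstract

Log-linear label ranking cuts a preference graph into subgraphs and charges a logistic loss for each. We ask how closely such a loss can follow the negative Plackett–Luce log-likelihood of the whole graph, uniformly over all scores. On $n$ labels the domination loss does so within an additive $\ln((n-1)!)$ and within a factor $(n-1)/H_{n-1}$, where $H_k$ is the $k$th harmonic number. No other choice of subgraphs has finite additive error. Among all losses that are concave in the edge odds, which include every weighted decomposition, the factor is exactly optimal and the additive error is optimal to leading order. Both barriers fall when the weights may respond to the scores. We give a convex loss, defined by a flow problem, with additive error at most $n$ and factor at most $H_n$, and a boosting-style algorithm for it.

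## 1 Introduction

This paper concerns the choice of a loss for learning label rankings from preference graphs. Dekel, Manning and Singer [9] obtain a loss from any procedure that decomposes a graph into subgraphs. Of the four procedures they tried, the best was *domination*, which forms one subgraph from the outgoing edges of each label. They close by asking whether decomposition can be combined with probabilistic models of orderings. We take up a quantitative question in that direction: *which decomposition comes closest to a likelihood, and how close can any decomposition come?*

The natural reference is the Plackett–Luce model [16, 18], whose negative log-likelihood on a single edge is the logistic loss. On general graphs the likelihood is #P-hard to evaluate even when all scores are equal [5], although it can be estimated by sampling.

We show that domination is the only decomposition at bounded distance from the negative log-likelihood, and we find its worst-case additive and multiplicative errors exactly. We then show that attaching weights to subgraphs and edges improves neither the worst-case factor nor the leading term of the worst-case additive error. The obstruction is the concavity on which the boosting analysis of [9] rests. Finally, we construct a loss that avoids this obstruction and remains convex in the scores. Fig. 1 collects the bounds.

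| Loss | Additive error (gap) | Multiplicative error (ratio) |
|---|---|---|
| 0–1, disagreement, dominated | $\infty$ | at least $(n-1)/H_{n-1}$ |
| domination | $\ln((n-1)!)$ | $(n-1)/H_{n-1}$ |
| best odds-concave loss for the graph | $n\ln n-O(n\sqrt{\ln n})$ | $(n-1)/H_{n-1}$ |
| routed (Sec. 5) | between $n-O(\ln n)$ and $n$ | between $H_{n-1}$ and $H_n$ |

Figure 1: Distance from the negative log-likelihood, in the worst case over graphs on $n$ labels.

Several lines of work are close to ours. Rank-breaking [14, 21] studies the consistency and accuracy of estimators built from pieces of rankings. For complete multi-layer graphs, Ma et al. [17] reduce the likelihood to one-dimensional integrals, and Zhu et al. [22] give a closed-form surrogate. With $k$ relevant labels its error is at most $(k-1)\ln(1+A/B)$, where $A$ and $B$ are the total weights of the relevant and irrelevant labels. That bound is not uniform in the scores. Liu et al. [15] use the domination loss to align language models. They describe it as inspired by Plackett–Luce and suggest adding edge weights.

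When all scores are equal, the likelihood counts linear extensions of a partial order, and we borrow from that subject [6]. The upper bound in Thm. 1 is the weighted form of the Björner–Wachs inequality [3], for which we claim no novelty. The lower bound extends a bound of Brightwell and Tetali [4] from regular bipartite orders to all orders and all scores. The additive bound in Thm. 5 carries the $e^n$ approximation of Kahn and Kim [13] to arbitrary scores, using their volume argument and Stanley's transfer map [20]. The graph in Thm. 4 uses Behrend's lattice points on a sphere [2], in the manner of Ruzsa–Szemerédi graphs [19, 1].

Sec. 2 fixes the setting. Sec. 3 analyzes the domination loss, Sec. 4 proves the lower bounds, and Sec. 5 presents the new loss and its algorithm. Sec. 6 concludes.

## 2 Problem Setting

Fix an instance with preference graph $G=(V,E)$, where $|V|=n$ and $E\ne\emptyset$. An edge $(v,u)$, also written $v\to u$, says that $v$ is preferred to $u$. A ranking function assigns the instance a score vector $f\in\mathbb R^V$, and we call $w_v=e^{f_v}$ the *weight* of $v$. The Plackett–Luce model draws independent exponential times $T_v$ with rates $w_v$ and ranks the labels by increasing time. The negative log-likelihood of $G$ is

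$$N(f)=-\ln\Pr[\,T_v<T_u\text{ for every edge }v\to u\,].$$

A cyclic graph has probability zero, and passing to the transitive closure does not change the event. We therefore assume that $G$ is acyclic and transitively closed. A *source* has no incoming edges and a *sink* has no outgoing edges. Let $m$ be the number of non-sinks and $\Delta$ the largest in-degree, so that $\Delta\le m\le n-1$.

The *odds* of a pair $(v,u)$ are $z_{vu}=w_u/w_v$. A *weighted decomposition* consists of finitely many nonempty sets $E_k\subseteq E$ (at least one) and positive constants $c_k$ and $a_{k,e}$. Its loss is

$$L(f)=\sum_k c_k\ln\Big(1+\sum_{e\in E_k}a_{k,e}z_e\Big).\tag{1}$$

The losses of [9] have $a_{k,e}=1$ and a common value of $c_k$. The 0–1 loss uses the single set $E$, the disagreement loss uses single edges, and the dominated loss uses the incoming edges of each label. After rescaling, the domination loss is

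$$D(f)=\sum_v\ln(1+Z_v),\qquad Z_v=\sum_{u:\,v\to u}z_{vu}.$$

We call a loss *odds-concave* if it is a nonnegative, nondecreasing, concave function of $(z_e)_{e\in E}\in(0,\infty)^E$. The function may depend arbitrarily on $G$. Every loss of the form (1) is odds-concave, as is the exponential loss $\sum_e z_e$. The first step in the progress bound of [9, Eq. (3)] is the tangent inequality for this concave function.

We compare a loss with the likelihood through

$$\operatorname{gap}(L)=\sup_f(L-N)-\inf_f(L-N),\qquad \operatorname{ratio}(L)=\frac{\sup_f L/N}{\inf_f L/N},$$

where the ratio is infinite if its denominator vanishes. The gap is the largest error made when $L(f)-L(f')$ stands in for a log-likelihood ratio. Hence, over any class of ranking functions, a minimizer of the total loss exceeds the best total negative log-likelihood by at most the sum of the gaps of the training graphs.

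One example recurs. In the *$k$-in-star*, $k$ labels point to a single sink. Suppose all its edges have odds $z$, and let $X$ be a standard exponential variable. Conditioning on the time of the sink and evaluating a beta integral gives

$$e^{-N}=\mathbb E\big(1-e^{-X/z}\big)^k=e^{-\sigma_k(z)},\qquad \sigma_k(z)=\sum_{j=1}^k\ln(1+z/j).\tag{2}$$

## 3 The Domination Loss

We first bound the likelihood on both sides using only the quantities $Z_v$. We need Finner's inequality [12]: if $g_1,g_2,\dots$ are finitely many nonnegative functions of independent random variables, and each variable appears in at most $\Delta$ of them, then $\mathbb E\prod_i g_i\le\prod_i(\mathbb E g_i^\Delta)^{1/\Delta}$.

**Theorem 1** *For every $G$ and $f$,*

$$\frac1\Delta\sum_v\sigma_\Delta(Z_v)\ \le\ N(f)\ \le\ D(f).$$

*Consequently $\operatorname{ratio}(D)\le\Delta/H_\Delta$ and $\operatorname{gap}(D)\le\frac m\Delta\ln(\Delta!)\le\ln((n-1)!)$.*

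**Proof** We prove the upper bound by induction on $n$. For edgeless graphs both sides are zero. Put $W=\sum_v w_v$. Label $v$ comes first with probability $w_v/W$, and the other labels then follow the model on $V\setminus\{v\}$. In a ranking that agrees with $G$, the first label is a source. Deleting a source $v$ removes the term $\ln(1+Z_v)$ from $D$ and changes no other term. Therefore

$$e^{-N}\ \ge\ e^{-D}\sum_{v\text{ source}}\frac{w_v(1+Z_v)}{W}\ \ge\ e^{-D}.$$

The last step holds because every label is a source or, by transitivity, an out-neighbor of one.

For the lower bound, let $T'$ be an independent copy of $T$. For $S\subseteq V$, set $T_v^S=T'_v$ if $v\in S$ and $T^S_v=T_v$ otherwise. Let $p(S)$ be the probability that $T_v^S<T_u$ for every edge $v\to u$.

Fix $v\notin S$ and condition on all variables other than $T_v$ and $T'_v$. The constraints on edges entering $v$ form an event increasing in $T_v$. Those on edges leaving $v$ form an event decreasing in $T_v$. The remaining constraints involve neither variable. An increasing and a decreasing event of one real variable are negatively correlated, so $p(S)\le p(S\cup\{v\})$. Iterating, and then integrating out $T'$, we obtain

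$$e^{-N}=p(\emptyset)\le p(V)=\mathbb E\prod_{v\text{ non-sink}}\Big(1-\exp\big(-w_v\min_{u:\,v\to u}T_u\big)\Big).$$

Each $T_u$ appears in at most $\Delta$ factors, and $w_v\min_{u:\,v\to u}T_u$ is distributed as $X/Z_v$. Finner's inequality and Eq. (2) give the lower bound.

Finally, $\ln(1+z/j)$ is at least $\frac1j\ln(1+z)$ and also at least $\ln(1+z)-\ln j$. Summing over $j\le\Delta$ and over the $m$ non-sinks gives $N\ge(H_\Delta/\Delta)D$ and $N\ge D-\frac m\Delta\ln(\Delta!)$. Since $\ln(k!)/k$ increases with $k$, we have $\frac m\Delta\ln(\Delta!)\le\ln(m!)$. ∎

On the $(n-1)$-in-star with equal odds, $D-N$ tends to $0$ as $z\to0$ and to $\ln((n-1)!)$ as $z\to\infty$. The worst-case gap is thus exactly $\ln((n-1)!)$. The next theorem shows that a finite gap already forces the domination subgraphs.

**Theorem 2** *Let $L$ have the form (1), where the sets $E_k$ may even contain ordered pairs of distinct labels that are not edges. Then $\operatorname{gap}(L)<\infty$ if and only if each $E_k$ is the set of all edges leaving some label and, for each non-sink, the coefficients $c_k$ of its sets sum to $1$.*

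**Proof** The condition is sufficient by Thm. 1, since the constants $a_{k,e}$ change the $k$th logarithm by at most $\max_e|\ln a_{k,e}|$.

Conversely, suppose the gap is finite. Then $L-D$ is bounded by Thm. 1. Replace $f$ by $\beta f$, divide by $\beta$ and let $\beta\to\infty$. This gives, for all $f$,

$$\sum_k c_k\max_{(v,u)\in E_k}(f_u-f_v)_+=\sum_{v\text{ non-sink}}\ \max_{u:\,v\to u}(f_u-f_v)_+.\tag{3}$$

We evaluate Eq. (3) at four kinds of vectors.

First take $f=-\mathbf 1_S$, where $S$ consists of a label $v$ and its out-neighbors. By transitivity the right side is zero. Hence every pair $(v,u)$ in any $E_k$ is an edge.

Let $I_v$ be the set of indices $k$ for which $E_k$ contains an edge leaving $v$. Taking $f=-\mathbf 1_{\{v\}}$ gives $\sum_{k\in I_v}c_k=1$ for each non-sink $v$.

Next take $f=-\mathbf 1_{\{v,v'\}}$ for distinct non-sinks. Each has an edge to a sink, so the right side is $2$. The left side is at most $\sum_{k\in I_v\cup I_{v'}}c_k$. Thus $I_v$ and $I_{v'}$ are disjoint, and all edges of any one $E_k$ leave the same label.

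Last, take $f=\mathbf 1_{\{u\}}$. The right side is the in-degree of $u$, and the left side is

$$\sum_{v:\,v\to u}\ \sum_{k\in I_v:\,(v,u)\in E_k}c_k.$$

Each inner sum is at most $1$, so each equals $1$. Therefore $(v,u)\in E_k$ for every edge $v\to u$ and every $k\in I_v$. ∎

In particular, consider a multilabel graph with at least two relevant and two irrelevant labels. The 0–1, disagreement and dominated losses have infinite gap on it under every rescaling, and so does the surrogate of [22].

## 4 Limits of Fixed Decompositions

We now ask whether a different odds-concave loss could do better. Call $G$ *bipartite* if every label is a source or a sink. For the ratio, the answer is negative on each individual bipartite graph.

**Theorem 3** *If $G$ is bipartite, then every odds-concave loss satisfies $\operatorname{ratio}(L)\ge\Delta/H_\Delta=\operatorname{ratio}(D)$.*

**Proof** Let $u$ have in-neighbors $v_1,\dots,v_\Delta$, and let $\epsilon>0$ be small. Define $f^0$ by giving weight $\epsilon$ to $u$, weight $\epsilon^2$ to the other sinks, and weight $1$ to all remaining labels. For $1\le j\le\Delta$, define $f^j$ in the same way, except that

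$$1/w_{v_j}=\Delta-(\Delta-1)\epsilon,\qquad 1/w_{v_i}=\epsilon\quad(i\ne j).$$

The odds vector of $f^0$ is the average of those of $f^1,\dots,f^\Delta$. Concavity gives $L(f^0)\ge\frac1\Delta\sum_j L(f^j)$.

An edge with odds $z$ is violated with probability $z/(1+z)$. Under $f^0$, the edges into $u$ have odds $\epsilon$ and all others have odds $\epsilon^2$. By Eq. (2) and a union bound, $N(f^0)=H_\Delta\epsilon+O(\epsilon^2)$. Under $f^j$, one edge has odds $\Delta\epsilon+O(\epsilon^2)$ and all others have odds $O(\epsilon^2)$, so $N(f^j)=\Delta\epsilon+O(\epsilon^2)$.

If $\alpha N\le L\le\beta N$ everywhere, letting $\epsilon\to0$ yields $\beta H_\Delta\ge\alpha\Delta$. Equality for $D$ follows from Thm. 1. ∎

Since $k/H_k$ is increasing, the best possible worst-case ratio is $(n-1)/H_{n-1}$, and domination attains it.

For the gap, edge weights look more promising. On the $k$-in-star with equal odds,

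$$0\le\sigma_k(z)-k\ln(1+z/k)\le\ln(k^k/k!)\le k.$$

So giving each edge the weight $1/k$ reduces the error in our extremal example from $\ln(k!)$ to at most $k$. This repair resembles Efron's correction for ties [11]. We show that some graphs admit no such repair, and that the failure affects the function that is learned.

**Theorem 4** *For every sufficiently large $n$ there is a bipartite graph $G$ on $n$ labels with $N(0)\le n\ln2$ and the following properties. The implied constants are absolute.*

*(a) For every odds-concave $L$ there is an $f$ with $L(f)\le L(0)$ and $N(f)\ge n\ln n-O(n\sqrt{\ln n})$. Hence $\operatorname{gap}(L)\ge n\ln n-O(n\sqrt{\ln n})$.*

*(b) For every weighted decomposition there are two training instances with graph $G$, a single base ranking function $h$ and a number $\lambda_1$, such that the total loss of $\lambda h$ is strictly decreasing for $\lambda\le\lambda_1$, while its total negative log-likelihood is at least $\frac12n\ln n-O(n\sqrt{\ln n})$ for all $\lambda\ge\lambda_1$.*

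**Proof** Put

$$d=\lceil\sqrt{\ln n}\,\rceil,\qquad r=\lfloor n^{1/d}/4\rfloor,\qquad s=\big\lfloor(n-(2r)^d)/r^d\big\rfloor,$$

and write $[r]=\{1,\dots,r\}$. The squared norm takes at most $dr^2$ values on $[r]^d$. So there is a set $\Theta\subseteq[r]^d$ of $K\ge r^d/(dr^2)$ points of equal norm.

The graph has $s$ *upper* labels for each $p\in[r]^d$ and one *lower* label for each point of $[2r]^d$. The remaining labels are isolated. For each $\theta\in\Theta$, every copy of $p$ has an edge to the lower label $p+\theta$, and we call $\theta$ the *direction* of that edge.

For large $n$ we have $n^{1/d}/8\le r\le n^{1/d}/4$. It follows that

$$m=sr^d\ge n(1-2^{1-d}),\qquad s\le8^d,\qquad \ln K\ge\ln n-O(d).\tag{4}$$

At $f=0$, the upper labels fill the first $m$ places with probability $1/\binom nm$. Thus $N(0)\le n\ln 2$.

For $\theta\in\Theta$, let $h_\theta$ give score $2\langle p+\theta,\theta\rangle$ to each copy of $p$, score $2\langle p',\theta\rangle+1$ to each lower label $p'$, and score $0$ to isolated labels. Along an edge of direction $\theta'$, the terminal score minus the initial score is

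$$1+2\langle\theta'-\theta,\theta\rangle=1-\|\theta'-\theta\|^2.$$

This is $1$ when $\theta'=\theta$. Otherwise it is an odd integer less than $1$, and hence at most $-1$. The edges of direction $\theta$ form $r^d$ vertex-disjoint $s$-in-stars. Discarding all other edges and applying Eq. (2), we get

$$N(\lambda h_\theta)\ge r^d\sigma_s(e^\lambda)\ge m(\lambda-\ln s).\tag{5}$$

For (a), take $\lambda=\ln(K/2)$. A given edge has odds $K/2$ under one of the $K$ vectors $\lambda h_\theta$, and odds at most $2/K\le1/2$ under the others. Its average odds are at most $1$, which is their value at $f=0$. Concavity and monotonicity give $\frac1K\sum_\theta L(\lambda h_\theta)\le L(0)$. So $L(\lambda h_\theta)\le L(0)$ for some $\theta$, and Eqs. (4) and (5) complete the argument.

For (b), let $A_k=\sum_{e\in E_k}a_{k,e}$, and let $A_{k,\theta}$ be the part of this sum that comes from direction $\theta$. The function $\psi(t)=\sum_kc_k\ln(1+A_ke^t)$ is strictly convex. Let $h$ equal $h_\theta$ on the first instance and the indicator of the upper labels on the second. The total loss is then $L(\lambda h_\theta)+\psi(-\lambda)$.

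In the derivative of each term of $L(\lambda h_\theta)$, edges of the other directions decrease the numerator and increase the denominator. Dropping them, and using the concavity of $t/(1+t)$, we obtain

$$\frac1K\sum_\theta\frac{\partial}{\partial\lambda}L(\lambda h_\theta)\le\frac1K\sum_\theta\sum_kc_k\frac{A_{k,\theta}e^\lambda}{1+A_{k,\theta}e^\lambda}\le\psi'(\lambda-\ln K).$$

At $\lambda_1=\frac12\ln K-1$, the right side is strictly less than $\psi'(-\lambda_1)$. So for some $\theta$ the total loss has negative derivative at $\lambda_1$. Being convex in $\lambda$, it is strictly decreasing up to that point. Eqs. (4) and (5) give the bound for $\lambda\ge\lambda_1$. ∎

## 5 Minimizing a Routed Loss

Thm. 4 exploits weights that are chosen before the scores. We now let each label distribute its weight among the labels above it after the scores are known.

A *routing* assigns to each label $u$ a probability distribution over the directed paths that end at $u$, including the one-vertex path. Let $a_{vu}$ be the probability that the path of $u$ contains $v$. The *load* of $v$ is $F_v=w_v+\sum_{u:\,v\to u}a_{vu}w_u$. The *routed loss* is

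$$R(f)=\max_{\text{routings}}\sum_v\ln\frac{F_v}{w_v}=\max_{\text{routings}}\sum_v\ln\Big(1+\sum_{u:\,v\to u}a_{vu}z_{vu}\Big).$$

As a maximum of convex functions, $R$ is convex in $f$.

There is no need to enumerate paths. The attainable loads are exactly the vectors $F$ that satisfy

$$F_v=w_v+\sum_{u:\,v\to u}g_{vu},\qquad\sum_{v:\,v\to u}g_{vu}\le F_u,\qquad g\ge0\tag{6}$$

for some $g\in\mathbb R^E$. Given a routing, take $g_e$ to be the expected total weight of the labels whose paths use $e$. Conversely, given $g$, grow each path backwards, moving from $u$ to $v$ with probability $g_{vu}/F_u$ and stopping with the remaining probability. Induction from the sinks shows that this routing has loads $F$. Evaluating $R$ is therefore a concave maximization in $|E|$ variables under linear constraints.

For $\xi\in(0,\infty)^V$, let $\tau_u(\xi)$ be the largest sum of $\xi$ over the vertices of a path ending at $u$. Each label can choose its heaviest path separately, so

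$$\max_{\text{routings}}\sum_vF_v\xi_v=\sum_uw_u\tau_u(\xi).\tag{7}$$

From now on $F$ denotes the optimal load vector in the definition of $R$, and $b_v=1/F_v$. First-order optimality on the convex set of loads gives $\sum_vF'_vb_v\le n$ for every attainable $F'$, with equality at $F'=F$. By Eq. (7),

$$\sum_uw_u\tau_u(b)=n.\tag{8}$$

**Theorem 5** *For every $G$ and $f$,*

$$R(f)\le N(f)\le\min\{R(f)+n,\ H_nR(f)\}.$$

**Proof** We have $\tau_u(\xi)=\xi_u+\max_{v:\,v\to u}\tau_v(\xi)$, where an empty maximum is $0$. Thus $\xi\mapsto\tau(\xi)$ is a bijection from $(0,\infty)^V$ onto the positive time vectors that agree with $G$. In a topological order it shifts each coordinate by a function of the earlier ones, so it preserves volume. Hence

$$e^{-N}=\Big(\prod_vw_v\Big)\int_{(0,\infty)^V}\exp\Big(-\sum_uw_u\tau_u(\xi)\Big)\,d\xi.\tag{9}$$

Put $y_v=w_vb_v\in(0,1]$, so that $e^{-R}=\prod_vy_v$.

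By Eq. (7), the integrand is at most $\exp(-\sum_vF_v\xi_v)$. Integrating gives $e^{-N}\le e^{-R}$.

On the box $\xi\le b$, the integrand is at least $e^{-n}$, by Eq. (8) and the monotonicity of $\tau$. This gives $e^{-N}\ge e^{-R-n}$.

For the last bound, substitute $\xi_v=b_vX_v$ in Eq. (9) and regard the $X_v$ as independent standard exponentials:

$$e^{-N}=e^{-R}\ \mathbb E\exp\Big(\sum_vX_v-\sum_uw_u\tau_u(\xi)\Big).$$

Separating the last vertex of a path from the others gives

$$\tau_u(\xi)\le b_uX_u+\big(\tau_u(b)-b_u\big)\max_vX_v.$$

Since $\mathbb E\max_vX_v=H_n$, Jensen's inequality and Eq. (8) yield

$$N\le R-n+\sum_uy_u+H_n\Big(n-\sum_uy_u\Big)=R+(H_n-1)\sum_u(1-y_u).$$

Finally, $\sum_u(1-y_u)\le-\sum_u\ln y_u=R$. ∎

Both bounds are nearly attained. On the $k$-in-star with $k=n-1$ and equal odds, $R=k\ln(1+z/k)$. As $z$ runs from $0$ to $\infty$, the difference $N-R$ runs from $0$ to $\ln(k^k/k!)=n-O(\ln n)$, and the quotient $N/R$ runs from $H_{n-1}$ to $1$. When the in-neighbors of every label form a chain, each label can be routed through all of them, and $R=N=D$. This covers multiclass problems and total orders.

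On the training set of Thm. 4(b), minimizing $R$ gives total negative log-likelihood at most $2n\ln2+2n<4n$. The fixed decomposition gives at least $(\frac12-o(1))n\ln n$.

The routed loss also bounds a discrete error: $R/\ln2$ is at least the minimum number of labels whose deletion makes $f$ agree with $G$. To see this, note that the edges $v\to u$ with $f_v\le f_u$ form a partial order. If its largest antichain has size $\alpha$, the minimum number of deletions is $n-\alpha$. Dilworth's theorem [10] partitions the labels into $\alpha$ chains of this order. Routing each label along the edge from its predecessor in its chain, if it has one, gives $n-\alpha$ labels with $F_v\ge2w_v$.

It remains to learn a combination $\sum_j\lambda_jh_j$ of base ranking functions from examples $(\mathbf x_i,G_i)$. Let $\mathcal R(\boldsymbol\lambda)$ be the total routed loss. Adding a constant to all scores does not change $R$, so we may assume that $h_j(\mathbf x_i,v)>0$ throughout. The algorithm in Fig. 2 alternates routing with a parallel update of the iterative scaling type [8, 7].

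> INPUT: examples $(\mathbf x_i,G_i)$ and positive base ranking functions $h_j$.
>
> INITIALIZE: $\boldsymbol\lambda_1=0$ and $\rho=\max_{i,v}\sum_jh_j(\mathbf x_i,v)$.
>
> ITERATE: For $t=1,2,\dots$
>
> 1. For each $i$, set $w_v=\exp\big(\sum_j\lambda_{t,j}h_j(\mathbf x_i,v)\big)$ and maximize $\sum_v\ln F_v$ subject to (6) on $G_i$. Put $b_v=1/F_v$ and $q_{i,v}=w_v\tau_v(b)$.
> 2. For each $j$, set $W^+_{t,j}=\sum_{i,v}q_{i,v}h_j(\mathbf x_i,v)$ and $W^-_j=\sum_{i,v}h_j(\mathbf x_i,v)$.
> 3. Set $\Lambda_{t,j}=\ln(W^+_{t,j}/W^-_j)$ and $\boldsymbol\lambda_{t+1}=\boldsymbol\lambda_t-\boldsymbol\Lambda_t/\rho$.

Figure 2: A boosting-style algorithm for the routed loss.

Although $R$ is not odds-concave, its progress bound has the same form as the one in [9].

**Theorem 6** *Each iteration of the algorithm in Fig. 2 satisfies*

$$\mathcal R(\boldsymbol\lambda_t)-\mathcal R(\boldsymbol\lambda_{t+1})\ge\frac1\rho\sum_j\Big(\sqrt{W^+_{t,j}}-\sqrt{W^-_j}\Big)^2.$$

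*The right side vanishes exactly when $\boldsymbol\lambda_t$ is a global minimizer.*

**Proof** Fix an example and drop the index $i$. Change its scores from $f$ to $f+\delta$, and let $F'$ be the new optimal loads. Using $\ln x\le x-1$, then Eq. (7) for the new weights, and then Eq. (8), we get

$$R(f+\delta)-R(f)=\sum_v\big(\ln(F'_vb_v)-\delta_v\big)\le\sum_v\big(q_v(e^{\delta_v}-1)-\delta_v\big).\tag{10}$$

In the algorithm, $\delta_v=-\sum_j\Lambda_{t,j}h_j(\mathbf x,v)/\rho$. The coefficients $h_j(\mathbf x,v)/\rho$ are positive and sum to at most $1$. By convexity,

$$e^{\delta_v}-1\le\sum_j\frac{h_j(\mathbf x,v)}\rho\big(e^{-\Lambda_{t,j}}-1\big).$$

Substituting into Eq. (10) and summing over the examples shows that the loss decreases by at least

$$\frac1\rho\sum_j\Big(W^+_{t,j}-W^-_j-W^-_j\ln\frac{W^+_{t,j}}{W^-_j}\Big).$$

The inequality $\ln x\le2(\sqrt x-1)$ now gives the stated bound.

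Eq. (10) also shows that the convex function $R$ is touched from above at $f$ by a smooth function. So $R$ is differentiable, with $\partial R/\partial f_v=q_v-1$. Thus $\partial\mathcal R/\partial\lambda_j=W^+_{t,j}-W^-_j$ at $\boldsymbol\lambda_t$, and the last claim follows from convexity. ∎

## 6 Summary

We measured graph decomposition losses against the Plackett–Luce likelihood. Domination is the only decomposition with a finite gap. Among odds-concave losses it has the best ratio on every bipartite graph, the best worst-case ratio, and asymptotically the best worst-case gap. Choosing its edge weights by a flow lowers the worst-case gap from about $n\ln n$ to at most $n$, and the worst-case ratio from about $n/\ln n$ to about $\ln n$, while preserving convexity.

These guarantees concern likelihood, and we have not tested whether routing improves ranking error in practice. We also leave open the second-order term of the best odds-concave gap, which lies between $n\ln n-O(n\sqrt{\ln n})$ and $\ln((n-1)!)$.
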